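# Tight Analyses of Instance-Based Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many training instances the $k$-nearest neighbor algorithm IB1 needs to PAC-learn concepts in $\mathbb R^d$ with boundary size at most $L$, under densities bounded by $B$. For fixed $d\ge2$ and small $\epsilon$ and $\delta$, the number is

$$\Theta\left(\frac{kL^dB^{d-1}}{\epsilon^d}+\frac1\epsilon\ln\frac1\delta\right).$$

This removes a factor $B/\epsilon$ and a logarithm from the bound of Albert and Aha (1991). It requires no bounded instance space, no lower bound on the density, and no regularity of the boundary beyond finite perimeter. For constant $k$, no algorithm does better by more than a factor depending on $d$. We also show that IB1's leading coefficient grows as $2^{\Theta(d^2)}$, whereas another instance-based algorithm attains the minimax expected error up to an absolute constant in every dimension. The analysis extends to numeric functions of bounded variation.

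## 1 Introduction and Style of Analysis

Albert and Aha (1991) studied IB1 in Valiant's (1984) model. Their main theorem concerns concepts in $[0,1]^d$ with boundary size less than $L$ and densities at most $B$. It states that error $\epsilon$ is reached with confidence $1-\delta$ once

$$N\ge\frac{2k\lceil4LB\sqrt d/\epsilon\rceil^d}{\epsilon}\,\ln\frac{\lceil4LB\sqrt d/\epsilon\rceil^d}{1-\sqrt[k]{1-\delta}}.\tag{1}$$

This corresponds to an error of order $(\ln N/N)^{1/(d+1)}$.

Later work obtained faster rates by changing the assumptions or the algorithm. Heveling and Reitzner (2009) found the asymptotic error of 1-NN for convex sets, and Reitzner, Spodarev, and Zaporozhets (2012) extended it to sets of finite perimeter. Their exponent is $1/d$, but the sample is a homogeneous Poisson process. Scott and Nowak (2006) allowed any bounded density on the cube, as well as label noise, and obtained the rate $(\ln N/N)^{1/d}$ for dyadic decision trees. They require a box-counting condition on the boundary, which is stronger than finite perimeter. Chaudhuri and Dasgupta (2014) bounded the error of $k$-NN for arbitrary distributions by the probability of an *effective boundary*, but did not relate this probability to perimeter. Other analyses assume a smooth regression function (Kulkarni & Posner, 1995) or a density bounded from below (Hu, Green, & Tibshirani, 2022).

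We prove that IB1 itself has error of order $(k/N)^{1/d}$, uniformly over concepts of bounded perimeter and over bounded densities. To our knowledge, the rate $N^{-1/d}$ was not previously known in this generality for any algorithm.

Throughout, $d\ge2$, labels are noise-free, $\omega_d$ is the volume of the unit ball, and $c$ denotes absolute constants that may differ between occurrences.

**Definition 1.1** *The* variation *of a locally integrable Borel function $f$ on $\mathbb R^d$ is*

$$V(f)=\sup\Big\{\int f\operatorname{div}\varphi:\ \varphi\in C^1_c(\mathbb R^d;\mathbb R^d),\ |\varphi|\le1\Big\}.$$

*The* perimeter *of a set $C$ is $V(\mathbf 1_C)$. Let $\mathcal C_L$ be the class of Borel sets with finite volume and perimeter at most $L$. Let $\mathcal P_B$ be the class of probability distributions on $\mathbb R^d$ with density at most $B$.*

Perimeter is at most the surface area of the boundary, so $\mathcal C_L$ includes Albert and Aha's concepts. Mollification gives smooth functions $f_j\to f$ almost everywhere with $\int|\nabla f_j|\le V(f)$. See Ambrosio, Fusco, and Pallara (2000) for both facts.

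Our bounds depend on $L$ and $B$ only through

$$\Lambda=\frac{LB^{1-1/d}}{d\,\omega_d^{1/d}},\qquad\text{where}\quad 2\sqrt d\le d\,\omega_d^{1/d}\le\sqrt{2\pi ed}.\tag{2}$$

By the isoperimetric inequality, every concept has probability at most $\Lambda^{d/(d-1)}$. Learning is therefore trivial for larger $\epsilon$.

**Definition 1.2** *Let $X_1,\dots,X_N$ be drawn independently from $\mu$, let $1\le k\le N$, and let $X_{(i)}(x)$ be the $i$th nearest of them to $x$. For a target $f$,* IB1 *predicts*

$$f_N(x)=\sum_{i=1}^kw_i\,f(X_{(i)}(x)),$$

*where $w_1\ge\dots\ge w_k\ge0$ sum to one and may depend measurably on $x$ and the sample. For a concept $C$, it takes $f=\mathbf 1_C$ and compares $f_N(x)$ with $\frac12$, breaking ties arbitrarily.*

This covers both majority votes and similarity-weighted votes.

**Definition 1.3** *The* error *of a classifier is the $\mu$-probability of the set it misclassifies. An algorithm's* sample complexity *is the least $N_0$ such that, for all $N\ge N_0$, $C\in\mathcal C_L$ and $\mu\in\mathcal P_B$, its error exceeds $\epsilon$ with probability at most $\delta$.*

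## 2 Coverage Lemmas

This section measures neighborhoods by probability rather than by radius. Its main result, Lemma 2.2, bounds how much a target changes within such neighborhoods. Fix $\mu\in\mathcal P_B$.

**Definition 2.1** *Let $H(x,y)$ be the probability of the closed ball with center $x$ and radius $|x-y|$. For $t>0$, let $Q(x,t)=\{y:H(x,y)\le t\}$.*

Since $\mu$ has a density, $H$ is continuous. For $t<1$, $Q(x,t)$ is a closed ball centered at $x$ with probability exactly $t$. For $t\ge1$ it is $\mathbb R^d$.

The first lemma is a known form of Stone's (1977) cone argument (see Györfi, Kohler, Krzyżak, & Walk, 2002, Lemma 6.2).

**Lemma 2.1** *For every $z$ and $t>0$, $\mu\{x:z\in Q(x,t)\}\le5^dt$.*

**Proof 2.1** By comparing volumes, a maximal $\frac12$-separated set of unit vectors has at most $5^d$ members. Hence $\mathbb R^d$ is covered by $5^d$ cones with apex $z$, in each of which any two directions differ by at most $60^\circ$.

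Fix a cone and a point $x$ in it with $H(x,z)\le t$. Each $x'$ in the cone with $|x'-z|\le|x-z|$ satisfies $|x'-x|\le|x-z|$. These points $x'$ therefore have total probability at most $t$. Letting $|x-z|$ increase to its supremum shows that the cone contributes at most $t$. ■

A neighborhood $Q(x,t)$ can be arbitrarily wide where the density is low. The next lemma shows that, on average, this does no harm.

**Lemma 2.2** *Let $V(f)\le L$ and put $A=2d\,10^d\Lambda$. Then, for every $t>0$,*

$$\int\!\!\int_{Q(x,t)}|f(x)-f(y)|\,d\mu(y)\,d\mu(x)\le A\,t^{1+1/d}.$$

**Proof 2.2** By mollification and Fatou's lemma, we may assume that $f$ is smooth and $\int|\nabla f|\le L$.

We start from a classical potential estimate (Gilbarg & Trudinger, 1983, Lemma 7.16). Let $O$ be a closed ball of diameter $r$, and let $f_O$ be the Lebesgue average of $f$ on $O$. Integration along rays from any $u\in O$ gives

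$$|f(u)-f_O|\le\frac{r^d}{d\operatorname{vol}(O)}\int_O\frac{|\nabla f(z)|}{|u-z|^{d-1}}\,dz.$$

If $y\in Q(x,t)$, the ball having the segment $xy$ as a diameter lies in $Q(x,t)$. Using this ball with $u=x$ and $u=y$ yields

$$|f(x)-f(y)|\le\frac{2^d}{d\omega_d}\int_{Q(x,t)}\big(|x-z|^{1-d}+|y-z|^{1-d}\big)|\nabla f(z)|\,dz.\tag{3}$$

Among measures with density at most $B$ and mass at most $t$, the integral of $|u-z|^{1-d}$ is maximized by density $B$ on a ball centered at $z$. Thus $\mu(S)\le t$ implies

$$\int_S|u-z|^{1-d}\,d\mu(u)\le I(t):=Bd\omega_d\Big(\frac t{B\omega_d}\Big)^{1/d}.\tag{4}$$

Now integrate (3) over $x$ and over $y\in Q(x,t)$, with the integral in $z$ outermost. For fixed $z$, Lemma 2.1 confines $x$ to a set of probability at most $5^dt$. For each such $x$, the point $y$ ranges over a set of probability at most $t$.

Applying (4) in $x$, the term $|x-z|^{1-d}$ contributes at most $tI(5^dt)=5tI(t)$. Applying (4) in $y$, the term $|y-z|^{1-d}$ contributes at most $5^dtI(t)$. The double integral is therefore at most

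$$\frac{2^d}{d\omega_d}(5+5^d)\,tI(t)\,L=d\,2^d(5+5^d)\Lambda\,t^{1+1/d}\le A\,t^{1+1/d}.\qquad■$$

The last lemma follows from Besicovitch's covering theorem with constant $5^d$ (Füredi & Loeb, 1994). It is trivially true if $\mathbb R^d$ is allowed as one of the balls.

**Lemma 2.3** *Suppose each of finitely many points is the center of a given closed ball. Then some pairwise disjoint subfamily of these balls covers at least a fraction $5^{-d}$ of the points.*

## 3 Convergence Theorems

Section 3.1 proves the upper bound for IB1, and Section 3.2 shows that it is tight. Section 3.3 gives an algorithm with optimal dependence on the dimension. Section 3.4 treats numeric targets.

### 3.1 Convergence Theorems: Predicting Symbolic Values

The proof below sets aside a fixed region $D$, adapted from the effective boundary of Chaudhuri and Dasgupta (2014). Many errors outside $D$ would force unlikely events in many disjoint balls. We bound this possibility by summing over disjoint families, as in the method of Erdős and Tetali (1990).

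**Theorem 3.1** *Let $C\in\mathcal C_L$, $\mu\in\mathcal P_B$, $1\le k\le N$ and $0<\delta<1$. With probability at least $1-\delta$, IB1's error is at most*

$$c\,d\,50^d\,\Lambda\Big(\frac kN\Big)^{1/d}+\frac{34\cdot5^d}{N}\ln\frac4\delta.$$

*In particular, error at most $\epsilon$ is reached with confidence $1-\delta$ whenever $N\ge k$ and*

$$N\ge k\Big(\frac{2c\,d\,50^d\Lambda}\epsilon\Big)^d+\frac{68\cdot5^d}\epsilon\ln\frac4\delta.$$

**Proof 3.1** Assume $N\ge6\ln(4/\delta)$, since otherwise the bound exceeds one. Let $f=\mathbf 1_C$. For each *level* $l=0,\dots,\lceil\log_2N\rceil$, put

$$t_l=\frac{2^l}N,\qquad Q_l(x)=Q(x,t_l),\qquad p_l(x)=\frac{\mu\{y\in Q_l(x):f(y)\ne f(x)\}}{t_l}.$$

Also put $Q_{-1}(x)=\emptyset$. The last level has $Q_l(x)=\mathbb R^d$, and $\mu(Q_{l-1}(x))=t_l/2$ for $l\ge1$. Lemma 2.2 gives

$$\int p_l\,d\mu\le A\,t_l^{1/d}.\tag{5}$$

Let $D$ be the set of $x$ such that $p_l(x)>\frac1{36}$ at some level with $2^l\le16k$. By Markov's inequality and $1-2^{-1/d}\ge\frac1{2d}$,

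$$\mu(D)\le36A\sum_{2^l\le16k}t_l^{1/d}\le288\,dA\,(k/N)^{1/d}.\tag{6}$$

*Step 1: comparison with Poisson samples.* Extend the training sample to an infinite independent sequence. Independently of it, take independent Poisson variables $\nu$ and $\nu'$ with means $N/2$ and $3N/2$. Let $\Pi^-$ consist of the first $\nu$ points and $\Pi^+$ of the first $\nu+\nu'$ points. Then $\Pi^-$ and $\Pi^+\setminus\Pi^-$ are independent Poisson processes. The event $\Omega=\{\nu\le N\le\nu+\nu'\}$ satisfies

$$\Pr(\Omega^c)\le2^{-N}e^{N/2}+2^Ne^{-N}\le2e^{-N/6}\le\delta/2.$$

For a point $x$ and a level $l$, define three counts:

- $W$ is the number of points of $\Pi^+\cap Q_l(x)$ whose label differs from $f(x)$.
- $U$ is the number of points of $\Pi^-\cap Q_{l-1}(x)$ whose label equals $f(x)$.
- $T$ is the number of all points of $\Pi^-\cap Q_{l-1}(x)$.

Let $E(x,l)$ be the event that $W\ge\max(1,U)$ and $T\le k$. It depends only on the two processes inside $Q_l(x)$. Events belonging to pairwise disjoint balls are therefore independent.

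*Step 2: on $\Omega$, if IB1 misclassifies $x$, then some $E(x,l)$ occurs.* Let $S_j$ be the number of wrong labels minus the number of right labels among the $j$ nearest training instances. With $w_{k+1}=0$, a misclassification implies

$$\sum_{j\le k}(w_j-w_{j+1})S_j\ge0.$$

The coefficients are nonnegative and not all zero, so $S_j\ge0$ for some $1\le j\le k$.

Take the least $l$ with $X_{(j)}(x)\in Q_l(x)$. The first $j$ neighbors all lie in $Q_l(x)$, and they include every training instance in $Q_{l-1}(x)$. On $\Omega$, the training sample contains $\Pi^-$ and is contained in $\Pi^+$. Hence $W\ge\max(1,U)$ and $T\le k$.

Define

$$\mathcal E=\{x\notin D:E(x,l)\text{ occurs for some }l\}.$$

We have shown that, on $\Omega$, the error is at most $\mu(D)+\mu(\mathcal E)$.

*Step 3: the probability of one event.* Fix $x\notin D$ and write $s=2^l$ and $p=p_l(x)$. We claim that

$$\Pr(E(x,l))\le4sp\,e^{-s/16}.\tag{7}$$

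The count $W$ is Poisson with mean $2sp$. For $l=0$, the claim follows from $\Pr(W\ge1)\le2p$.

Suppose $l\ge1$ and $p\le\frac1{36}$. The count $U$ is Poisson with mean at least $s/4-sp/2$. It is independent of $W$, because the two count points in disjoint sets. Thus

$$\Pr(E(x,l))\le\mathbb E[W2^W]\,\mathbb E[2^{-U}]\le4sp\,e^{2sp}\,e^{-s/8+sp/4}\le4sp\,e^{-s/16}.$$

Suppose instead that $p>\frac1{36}$. Then $s>16k$, because $x\notin D$, and so $4sp>1$. Since $T$ is Poisson with mean $s/4$,

$$\Pr(T\le k)\le2^ke^{-s/8}\le e^{-s/16}.$$

This proves (7).

*Step 4: disjoint families of events.* Draw test points $Y_1,\dots,Y_N$ from $\mu$, independently of each other and of everything above. A *packing* is a set $\mathcal I\subseteq\{1,\dots,N\}$ with levels $(l_i)_{i\in\mathcal I}$ such that the balls $Q_{l_i}(Y_i)$ are pairwise disjoint and every $E(Y_i,l_i)$ occurs. The empty packing is allowed. Let $M$ be the largest number of test points covered by a packing, and put $\theta=33/32$.

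Fix $\mathcal I$ and its levels. Condition on positions $(Y_i)_{i\in\mathcal I}$ for which the balls are disjoint. The events $E(Y_i,l_i)$ are then independent of each other and of the remaining test points. If $M'$ of the remaining test points fall in these balls, then

$$\mathbb E\,\theta^{M'}\le\Big(1+\frac1{32}\sum_{i\in\mathcal I}t_{l_i}\Big)^N\le\prod_{i\in\mathcal I}e^{2^{l_i}/32}.$$

Bounding the maximum over packings by the sum over all $\mathcal I$ and all levels gives $\mathbb E\,\theta^M\le(1+a)^N$, where

$$a=\theta\sum_le^{2^l/32}\int_{D^c}\Pr(E(x,l))\,d\mu(x).$$

By (5) and (7),

$$a\le4\theta AN^{-1/d}\sum_{l\ge0}4^le^{-2^l/32}\le cAN^{-1/d}.\tag{8}$$

By Lemma 2.3, at most $5^dM$ test points lie in $\mathcal E$. Given the Poisson processes, their number is binomial with mean $N\mu(\mathcal E)$. A binomial median is within one of the mean, so this number is at least $N\mu(\mathcal E)-1$ with probability at least $\frac12$. Since $\ln\theta\ge\frac1{33}$,

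$$\Pr(\mu(\mathcal E)\ge z)\le2\Pr\Big(M\ge\frac{Nz-1}{5^d}\Big)\le2\exp\Big(aN-\frac{Nz-1}{33\cdot5^d}\Big).$$

The right side equals $\delta/2$ for

$$z=\frac1N+33\cdot5^d\Big(a+\frac1N\ln\frac4\delta\Big).$$

Thus the error is at most $\mu(D)+z$ with probability at least $1-\delta$. Substituting (6), (8) and $A=2d\,10^d\Lambda$ proves the theorem. ■

### 3.2 Convergence Theorems: Matching Lower Bounds

Call a ball of volume $h/B$, carrying density $B$, an *$h$-ball*. By (2), a union of $m$ separated $h$-balls belongs to $\mathcal C_L$ whenever

$$m\,h^{1-1/d}\le\Lambda.\tag{9}$$

In each construction below, any unused probability is placed on a distant ball outside the concept. All these examples have bounded support and smooth concept boundaries.

The first lower bound applies to every algorithm. It uses the standard argument about unseen labels (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989).

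**Theorem 3.2** *Consider any learning algorithm that receives $N$ instances.*

*(a) If $N\ge\Lambda^{-d/(d-1)}$, its worst-case expected error over $\mathcal C_L$ and $\mathcal P_B$ is at least $\frac1{12}\min(1,\Lambda N^{-1/d})$.*

*(b) Let $\epsilon\le\min(\frac1{12},\frac13\Lambda^{d/(d-1)})$ and $\delta\le\frac1{200}$. If it has error at most $\epsilon$ with confidence $1-\delta$ throughout $\mathcal C_L$ and $\mathcal P_B$, then*

$$N\ge\max\Big\{\Big(\frac\Lambda{13\epsilon}\Big)^d,\ \frac1{4\epsilon}\ln\frac1{2\delta}\Big\}.$$

**Proof 3.2** Put $h=\frac1{2N}$, and take $m\le2N$ separated $h$-balls satisfying (9). Include each ball in the concept independently with probability $\frac12$. The sample misses a given ball with probability at least $\frac12$, and the expected error on a missed ball is $h/2$. Hence the total error $Z$ on the balls satisfies $\mathbb EZ\ge mh/4$. As $Z\le mh$, it also satisfies $\Pr(Z>mh/8)\ge\frac17$.

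For (a), choose $m=\min(2N,\lfloor\Lambda h^{1/d-1}\rfloor)$. Since $\Lambda h^{1/d-1}\ge1$, we have $mh\ge\min(1,\frac12\Lambda(2N)^{-1/d})$, which gives the claim.

For (b), first compare the empty concept with a single $3\epsilon$-ball, which (9) permits. The sample misses this ball with probability $(1-3\epsilon)^N\ge e^{-4\epsilon N}$. The two targets then give identical data, and any output has error above $\epsilon$ for one of them. Hence $2\delta\ge e^{-4\epsilon N}$. This is the second bound, and it implies $\epsilon N>1$.

Now use the first construction with $m=\lceil16\epsilon N\rceil\le17\epsilon N$. Then $8\epsilon\le mh<1$ and $mh^{1-1/d}\le13\epsilon N^{1/d}$. If $N<(\Lambda/13\epsilon)^d$, then (9) holds. Some concept then has error above $\epsilon$ with probability at least $\frac17>\delta$, a contradiction. ■

IB1 has two further costs. A majority vote needs $k$ times as many instances. Also, one small region can supply the nearest neighbors of exponentially many others. Such *hubs* have been studied by Radovanović, Nanopoulos, and Ivanović (2010).

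**Theorem 3.3** *Let $J=\lceil e^{d/32}\rceil$ and $\epsilon\le\frac1{300}$. Suppose that*

$$\frac{Jk}\epsilon\le N\le k\Big(\frac{J\Lambda}{264\,\epsilon}\Big)^d.$$

*Then, for some $C\in\mathcal C_L$ and $\mu\in\mathcal P_B$, IB1 with a majority vote has error above $\epsilon$ with probability at least $\frac13$.*

**Proof 3.3** For a unit vector $v$, the cap $\{u:u\cdot v\ge\frac14\}$ occupies at most a fraction $e^{-d/32}$ of the unit sphere (Ball, 1997, Lemma 2.2). Greedy selection therefore gives unit vectors $v_1,\dots,v_J$ with pairwise inner products at most $\frac14$.

Let a *hub* be an $h$-ball with $h=8k/N$, and let $\rho$ be its radius. Surround it with $J$ *satellites*. These are $\frac k{8N}$-balls whose centers are displaced from the hub's center by $20\rho v_j$. From any point of a satellite:

- its own satellite lies within distance $2\rho$;
- the hub lies at distances between $18\rho$ and $22\rho$;
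- every other satellite is at distance at least $(20\sqrt{3/2}-2)\rho>22\rho$.

Place $m=\lceil32\epsilon N/(Jk)\rceil\le33\epsilon N/(Jk)$ copies of this configuration far apart, and let $C$ be the union of the hubs. The probability used is at most $33\epsilon(8/J+1/8)<1$. Moreover,

$$mh^{1-1/d}\le\frac{264\,\epsilon}J\Big(\frac Nk\Big)^{1/d}\le\Lambda,$$

so $C\in\mathcal C_L$.

By Markov's inequality, a satellite receives at least $k/2$ instances with probability at most $\frac14$. By Chebyshev's inequality, its hub receives fewer than $k$ with probability at most $8k/(7k)^2<\frac14$. If neither happens, IB1 misclassifies the entire satellite.

The satellites have total probability $\sigma=mJk/(8N)\ge4\epsilon$. The error on them is at most $\sigma$ and has mean at least $\sigma/2$. It therefore exceeds $\sigma/4$ with probability at least $\frac13$. ■

The range in Theorem 3.3 contains an integer once $\epsilon$ is below a threshold depending only on $d$ and $\Lambda$. Theorems 3.1–3.3 thus combine as follows.

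**Corollary 3.1** *Let $\delta\le\frac1{200}$, and let $\epsilon$ be sufficiently small in terms of $d$ and $\Lambda$. For every $k$, the sample complexity of IB1 with a majority vote is*

$$\Theta\left(k\Big(\frac\Lambda\epsilon\Big)^d+\frac1\epsilon\ln\frac1\delta\right),$$

*with constants depending only on $d$. As $d\to\infty$, the coefficient of the first term is $2^{\Theta(d^2)}$.*

These results have three consequences. First, the cost of confidence is additive and does not grow with $k$. Second, for fixed $d$ and $k$, IB1 is optimal up to a constant without knowing $L$ or $B$.

Third, the explicit bound (1) cannot hold in every dimension. Its derivation bounds the volume within $\alpha$ of the boundary by $2L\alpha$, which fails for components much smaller than $\alpha$.

For a counterexample, center one hub in the unit cube, and give it and its $J$ satellites the same radius $\rho=\frac1{50}$. Let $\mu$ be uniform on these balls, and take $k=1$, $N=J+1$ and $\epsilon=\delta=0.1$. If $L$ is twice the hub's perimeter, then $LB=100d/N$. For large $d$, (1) then asks only for $N\ge47$. Yet a given satellite is empty while the hub is occupied with probability

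$$(1-1/N)^N-(1-2/N)^N\to e^{-1}-e^{-2}>0.23.$$

So for large $d$ the expected error exceeds $0.23$, and the error exceeds $0.1$ with probability above $0.14$. Theorem 3.1 confirms Albert and Aha's conclusion of polynomial learnability in each fixed dimension, without using the volume estimate.

### 3.3 Convergence Theorems: Optimal Dependence on Dimension

The factor $2^{\Theta(d^2)}$ can be avoided by an algorithm that still predicts from similarities to stored instances. We use the kernel perceptron (Aizerman, Braverman, & Rozonoer, 1964) with voting (Freund & Schapire, 1999). Its mistake analysis and the conversion to a PAC bound (Littlestone, 1989) are standard. The use of surface area to control high frequencies follows Klivans, O'Donnell, and Servedio (2008), who worked with Gaussian distributions. What we add is a similarity function that makes these tools tight over all of $\mathcal P_B$.

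**Definition 3.1** *Given $B$ and $N$, define $R$ by $\omega_dR^d=BN$, and put*

$$K(z)=\int_{|\xi|\le R}|\xi|^{-3/2}\cos(2\pi z\cdot\xi)\,d\xi,\qquad\operatorname{sim}(x,x')=1+\frac{K(x-x')}{K(0)}.$$

*Write the labels as $y_i=\pm1$. At step $i$, the* band-limited perceptron *forms the classifier*

$$h_i(x)=\operatorname{sign}\sum_{j<i,\ X_j\text{ stored}}y_j\operatorname{sim}(X_j,x),$$

*with $\operatorname{sign}0=1$, and stores $X_i$ if $h_i(X_i)\ne y_i$. It outputs the majority vote of $h_1,\dots,h_N$.*

**Theorem 3.4** *For all $d\ge2$, $C\in\mathcal C_L$ and $\mu\in\mathcal P_B$, the band-limited perceptron has expected error at most $c(\Lambda N^{-1/d}+1/N)$. With probability at least $1-\delta$, its error is at most*

$$c\Big(\Lambda N^{-1/d}+\frac{3^{d/2}}N\ln\frac2\delta\Big).$$

**Proof 3.4** Let $f=\mathbf 1_C$ and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. Put $\tau=BL/R$. By (2),

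$$\tau=d\,\omega_d^{2/d}\Lambda N^{-1/d}\le2\pi e\,\Lambda N^{-1/d}.$$

*Step 1: high frequencies.* Let $v$ be a centered Gaussian vector with covariance $r^{-2}$ times the identity. Since $\mathbb E|v\cdot z|\le|z|/r$ for every $z$, mollification and Fatou's lemma give $\mathbb E\|f(\cdot+v)-f\|_1\le L/r$. As $f$ is an indicator, Plancherel's theorem turns this into

$$2\int\big(1-e^{-2\pi^2|\xi|^2/r^2}\big)|\hat f|^2\le L/r.$$

Consequently,

$$\int_{|\xi|>r}|\hat f|^2\le\frac Lr,\qquad\int_{|\xi|\le R}|\xi|^{3/2}|\hat f|^2\le\int_0^R\tfrac32r^{1/2}\,\frac Lr\,dr=3L\sqrt R.\tag{10}$$

*Step 2: a comparison function.* Let $O_1$ and $O_2$ be the balls about the origin of radii $3R/4$ and $R/4$. Put $\chi=(\mathbf 1_{O_1}*\mathbf 1_{O_2})/\operatorname{vol}(O_2)$. Then $0\le\chi\le1$, with $\chi=1$ for $|\xi|\le R/2$ and $\chi=0$ for $|\xi|\ge R$. By Cauchy–Schwarz and Plancherel, its inverse Fourier transform has $L^1$ norm at most $(\operatorname{vol}O_1/\operatorname{vol}O_2)^{1/2}=3^{d/2}$. The real continuous function $g$ with $\hat g=\chi\hat f$ therefore satisfies

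$$|g|\le3^{d/2},\qquad\|g-f\|_2^2\le2L/R.$$

Regard $\mathbb R\oplus L^2(\{|\xi|\le R\};\mathbb C)$ as a real Hilbert space, and set

$$\Phi(x)=\big(1,\ K(0)^{-1/2}|\xi|^{-3/4}e^{-2\pi ix\cdot\xi}\big),\qquad u=\big(-2,\ 4K(0)^{1/2}|\xi|^{3/4}\hat g\big).$$

Then $\langle\Phi(x),\Phi(x')\rangle=\operatorname{sim}(x,x')$, $\|\Phi(x)\|^2=2$, and $\langle u,\Phi(x)\rangle=4g(x)-2$. Also,

$$K(0)=\frac{d}{d-3/2}\,\omega_dR^{d-3/2}\le4\omega_dR^{d-3/2}.$$

Together with (10), this gives

$$\|u\|^2\le4+192L\omega_dR^{d-1}=4+192N\tau.$$

Let $\ell(x)=\max\{0,\,1-(2f(x)-1)\langle u,\Phi(x)\rangle\}$. Then

$$\ell\le\max\{0,\,4|g-f|-1\}\le4|g-f|^2.$$

Hence $\int\ell\,d\mu\le8\tau$ and $\ell\le b:=8\cdot3^{d/2}$.

*Step 3: counting mistakes.* Suppose $M$ instances are stored, and let $w$ be the sum of $y_i\Phi(X_i)$ over them. Each summand has nonpositive inner product with the sum of the earlier ones, so $\|w\|^2\le2M$. Thus

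$$M-\sum_{i\le N}\ell(X_i)\le\langle u,w\rangle\le\|u\|\sqrt{2M}\le\|u\|^2+M/2,$$

and so

$$M\le8+384N\tau+2\sum_{i\le N}\ell(X_i).\tag{11}$$

Let $e_i$ be the error of $h_i$. The majority vote has error at most $\frac2N\sum_ie_i$. Since $\mathbb E\sum_ie_i=\mathbb EM\le8+400N\tau$, the first claim follows.

For the second claim, let $Z_i$ indicate a mistake at step $i$. The conditional expectation of $\exp(e_i/2-Z_i)$ given the earlier instances is at most one. Also, $\mathbb E\exp(\ell(X_i)/b)\le\exp(16\tau/b)$, because $e^s\le1+2s$ on $[0,1]$. By Markov's inequality, each of

$$\sum_ie_i\le2M+2\ln\frac2\delta,\qquad\sum_i\ell(X_i)\le16N\tau+b\ln\frac2\delta$$

fails with probability at most $\delta/2$. Combining them with (11) completes the proof. ■

By Theorems 3.2(a) and 3.4, whenever $N\ge\Lambda^{-d/(d-1)}$, the minimax expected error is

$$\Theta\left(\min\Big\{1,\ \frac{LB^{1-1/d}}{\sqrt d\;N^{1/d}}\Big\}\right),$$

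and the constants are independent of all parameters, including $d$.

### 3.4 Convergence Theorems: Predicting Numeric Values

Albert and Aha's numeric theorem allows any distribution on the cube but requires a bound on the largest slope. For bounded densities, Lemma 2.2 lets us use the integral of the slope instead. The target may then be discontinuous or unbounded.

**Theorem 3.5** *If $V(f)\le L$ and $\mu\in\mathcal P_B$, then IB1 satisfies*

$$\mathbb E\int|f_N-f|\,d\mu\le2d(d+1)\,10^d\,\Lambda\Big(\frac kN\Big)^{1/d}.$$

**Proof 3.5** The weights are nonincreasing and sum to one, so $w_i\le1/i$. Hence

$$|f_N(x)-f(x)|\le\sum_{i\le k}\frac1i\,|f(X_{(i)}(x))-f(x)|.$$

Given $X_1=y$, the number of training instances closer to $x$ than $y$ is binomial with parameters $N-1$ and $H(x,y)$. The expected error is therefore at most

$$\iint|f(x)-f(y)|\,\phi(H(x,y))\,d\mu(y)\,d\mu(x),$$

where

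$$\phi(t)=\sum_{i\le k}\frac{\beta_i(t)}i,\qquad\beta_i(t)=N\binom{N-1}{i-1}t^{i-1}(1-t)^{N-i}.$$

The function $\phi$ is nonnegative and nonincreasing on $[0,1]$, since it is the expectation of a nonnegative, nonincreasing function of a binomial variable. It is thus a nonnegative mixture of indicators of intervals $[0,t]$. Applying Lemma 2.2 to each indicator bounds the double integral by

$$A\Big(1+\frac1d\Big)\int_0^1\phi(t)\,t^{1/d}\,dt.$$

Each $\beta_i$ is a probability density with mean $i/(N+1)$. By Jensen's inequality, the last integral is at most

$$\sum_{i\le k}\frac1i\Big(\frac iN\Big)^{1/d}\le d\Big(\frac kN\Big)^{1/d}.\qquad■$$

The proof of Theorem 3.2(a) also applies to real-valued predictions, because $|v|+|1-v|\ge1$. For fixed $d$ and $k$, this rate is therefore optimal as well.

## 4 Conclusion

A bound on perimeter and an upper bound on density suffice for IB1 to learn at the optimal rate. In each fixed dimension, its sample complexity is now determined up to constants in $k$, $L$, $B$, $\epsilon$ and $\delta$. In high dimensions, hubs make its worst-case error exponentially larger than necessary, and the band-limited perceptron removes this loss.

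We have not determined the constant in the exponent of $2^{\Theta(d^2)}$, nor whether the confidence term must depend on $d$. The analyses also assume noise-free labels. Finding equally tight bounds under noise remains open.
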